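# Capacity of a Class of Non-degraded Half-Duplex Relay Channels, with the Strong Converse Exponent Near Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete memoryless half-duplex relay channel acts as a broadcast channel while the relay listens and as a multiple access channel while it transmits. Vijayakumaran, Wong and Lok found its capacity when the broadcast component is physically degraded. Here degradedness is replaced by a weaker single-letter condition, which compares an index of the broadcast component with a Lagrange multiplier of their formula. The formula is shown to give the capacity under this condition, including on an open set of channels where the cut-set bound is not tight. The condition covers every strictly more capable broadcast component with positive transition probabilities, provided the decode-forward rate is below a threshold set by that component. For such a component, if the multiple access transition probabilities and the capacity are also positive and the condition holds strictly, the exact strong converse exponent is found on an interval of rates just above capacity. For one family of channels, the condition is shown to be necessary as well as sufficient.

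## 1 Introduction

A half-duplex relay must choose in every channel use between listening and transmitting. Kramer [2] treated this choice as an additional input of the relay channel of Cover and El Gamal [1], so that the schedule can itself carry information. Vijayakumaran, Wong and Lok [3] showed that a decode-forward scheme meets the cut-set bound when the broadcast component of the channel is physically degraded. The case without a direct link is treated in [4]. Fong and Tan [5] proved an exponential strong converse whenever the cut-set bound is tight, and left the exact exponent open.

Less is known without physical degradedness. Strengthened channel orderings are used in [6] to find primitive relay channels on which decode-forward still meets the cut-set bound, and related results for cooperative broadcast channels appear in [7]. Capacities below the cut-set bound are known for channels with special additive or state structure [8, 9]. The work closest to ours is the strengthened cut-set bound of El Gamal, Gohari and Nair [10].

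In this paper, we attach to the broadcast component an index $\theta^*\in[0,1]$ that vanishes exactly when the component is physically degraded. We show that the formula of [3] is the capacity whenever one of its Lagrange multipliers is at least $\theta^*$. This contains the theorem of [3], and it also gives the capacity on an open set of channels where the cut-set bound is loose. Under the positivity and strictness assumptions of Section 6, we then find the exact strong converse exponent at rates slightly above capacity. To our knowledge this is new even for degraded channels.

Our converse uses the decomposition and auxiliary variable of [10], and the outer bound (13) can also be deduced from [10, Thm. 1 and Remark 2]. The contributions here are the proof that this bound is attained, and a version that survives a change of measure with only a linear penalty. The change of measure itself follows Dueck and Körner [11] and Tyagi and Watanabe [12].

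## 2 A Model for the Channel and Its Departure from Degradedness

All alphabets are finite, and the source alphabet has at least two letters. Logarithms are natural, and $h$ is the binary entropy function. A channel is *positive* if all its transition probabilities are positive.

### 2.1 Half-duplex channel with random schedule

The channel consists of a broadcast (BC) component $p_l(y,y_1|x)$ and a multiple access (MA) component $p_t(y|x,x_2)$. Here $X$ and $X_2$ are the source and relay inputs, and $Y$ and $Y_1$ are the destination and relay outputs. The relay state $X_3\in\{l,t\}$ selects the component. The relay observes nothing in state $t$.

A code of length $n$ and rate $R$ carries a message $M$ that is uniform on a set $\mathcal M$ of size $\lceil e^{nR}\rceil$. The source input is a function of $M$. The relay chooses its state and symbol from its past observations, and the destination decodes from $Y^n$. The capacity $C$ is defined by vanishing average error probability.

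Put $S=l$ and $Z=Y_1$ when the relay listens. Put $S=X_2$ and $Z=Y$ when it transmits. The channel is then described by

$$
W(y,z|x,l)=p_l(y,z|x),\qquad W(y,z|x,x_2)=p_t(y|x,x_2)\,\mathbf 1\{z=y\}. \tag{1}
$$

The relay's observation is a function of $(S,Z)$. By induction, $S_i$ is a function of $Z^{i-1}$ in every code.

For an input pmf $p(x,s)$, let

$$
\begin{aligned}
I_1&=I(X;Z|S)=p(l)\,I(X;Y_1|X_3=l)+p(t)\,I(X;Y|X_2,X_3=t),\\
I_2&=I(X,S;Y).
\end{aligned}
$$

The formula of [3] is

$$
R_{\rm DF}=\max_p\min\{I_1,I_2\}. \tag{2}
$$

The cut-set bound is the same expression with $I(X;Y,Z|S)$ in place of $I_1$. Since $I_1$ and $I_2$ are concave in $p$, the minimax theorem gives

$$
R_{\rm DF}=\min_{0\le\theta\le1}g(\theta),\qquad g(\theta)=\max_p\,\{(1-\theta)I_1+\theta I_2\}. \tag{3}
$$

The minimizers of $g$ are the Lagrange multipliers mentioned above.

Let $C_l$ and $C_d$ be the capacities of $p_l(y_1|x)$ and $p_l(y|x)$. Let $C_t$ be the largest capacity of $p_t(y|x,x_2)$ with $x_2$ held fixed. Then $g(0)=\max\{C_l,C_t\}$ and $R_{\rm DF}\ge C_t$.

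### 2.2 Index of the broadcast component

Let $V(y,z|x)$ be a BC channel, and let $q(x,y,z)$ be a pmf that vanishes wherever $V$ does. Define $\Delta(q)=I_q(X;Y)-I_q(X;Z)$ and the two conditional divergences

$$
D_1(q\|V)=\mathbb E_q\log\frac{q(Z|X,Y)}{V(Z|X,Y)},\qquad
D_2(q\|V)=\mathbb E_q\log\frac{q(Y|X,Z)}{V(Y|X,Z)}.
$$

The *index* $\theta^*$ of $p_l$ is the least $\theta\in[0,1]$ such that

$$
(1-\theta)\,\Delta(q)\le\theta\,D_1(q\|p_l)\quad\text{whenever } D_2(q\|p_l)=0. \tag{4}
$$

Condition (4) holds exactly for $\theta\in[\theta^*,1]$.

To bound the index from below, feed $p_l$ with an input pmf $r$ and let $\hat Z$ be a function of $Z$. The law of $(X,Y,Z)$ given a value of $\hat Z$ has $D_2=0$. Averaging (4) over these values gives

$$
(1-\theta^*)A\le\theta^*B,\qquad A=I(X;Y,\hat Z)-I(X;Z),\quad B=H(\hat Z|X,Y). \tag{5}
$$

If $\theta^*=0$, taking $\hat Z=Z$ and $r$ uniform shows that $I(X;Y|Z)=0$. Conversely, if $p_l$ is physically degraded, then $X-Z-Y$ is a Markov chain under every $q$ in (4), so $\Delta(q)\le0$. Thus $\theta^*=0$ *if and only if the BC component is physically degraded.*

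The index has a simple form when $Y$ and $Y_1$ are independent given $X$. Write $W_x$ for the pmf of $Y_1$ given $x$. A pmf $q$ in (4) with input marginal $r$ has $q(y|x)=p_l(y|x)$ and $D_1=\sum_x r(x)D(q_{Z|x}\|W_x)$. We also have $I_q(X;Z)=\min_\pi\sum_x r(x)D(q_{Z|x}\|\pi)$ and

$$
\min_u\,\{(1-\theta)D(u\|\pi)+\theta D(u\|W_x)\}=-\log\sum_zW_x(z)^\theta\pi(z)^{1-\theta}=(1-\theta)\mathsf D_\theta(W_x\|\pi), \tag{6}
$$

where $\mathsf D_\theta$ is the Rényi divergence. Hence, for $0<\theta<1$, we have $\theta^*\le\theta$ if and only if

$$
I(X;Y)\le\min_\pi\sum_x r(x)\,\mathsf D_\theta(W_x\|\pi)\quad\text{for every input pmf } r. \tag{7}
$$

This is the more capable ordering of [13], with the source-relay link measured by Csiszár's information of order $\theta$ [14].

## 3 Outer Bound on the Capacity

We derive the bound in a general form that will be needed again in Section 6. Fix a code and a channel $V$ of the form (1). Let $Q$ be any pmf of $(M,Y^n,Z^n)$, with $X_i$ and $S_i$ determined by the code. All entropies and expectations below are taken under $Q$. Assume that the divergence

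$$
L=-H(Y^n,Z^n|M)-\sum_i\mathbb E\log V(Y_i,Z_i|X_i,S_i)
$$

is finite. Because $S_i$ is a function of $Z^{i-1}$, it splits into two nonnegative divergences, $L=L_1+L_2$, where

$$
\begin{aligned}
L_1&=-H(Z^n|M)-\sum_i\mathbb E\log V(Z_i|X_i,S_i),\\
L_2&=-H(Y^n|M,Z^n)-\sum_i\mathbb E\log V(Y_i|X_i,S_i,Z_i).
\end{aligned}
$$

For reference pmfs $\pi(z|s)$ and $\pi(y)$, put

$$
J_1=\sum_i\mathbb E\log\frac{V(Z_i|X_i,S_i)}{\pi(Z_i|S_i)},\qquad
J_2=\sum_i\mathbb E\log\frac{V(Y_i|X_i,S_i)}{\pi(Y_i)}.
$$

As in [10], let $T_i=(Z^{i-1},Y_{i+1}^n)$. This variable determines $S_i$. Let $q_i$ be the conditional pmf of $(X_i,Y_i,Z_i)$ given $T_i$, and put

$$
\Lambda=\sum_i\mathbb E\,\Delta(q_i),\qquad K_j=\sum_i\mathbb E\,D_j\big(q_i\,\|\,V(\cdot,\cdot|\cdot,S_i)\big),\quad j=1,2.
$$

Only listening times contribute to $\Lambda$, $K_1$ and $K_2$, since $Z_i=Y_i$ at all other times.

Consider first the multiple access cut. We have

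$$
I(M;Y^n)=H(Y^n)-H(Y^n,Z^n|M)+H(Z^n|M,Y^n).
$$

Here $H(Y^n)\le-\sum_i\mathbb E\log\pi(Y_i)$, and

$$
H(Z^n|M,Y^n)\le\sum_iH(Z_i|X_i,Y_i,T_i)=-K_1-\sum_i\mathbb E\log V(Z_i|X_i,S_i,Y_i).
$$

The definition of $L$ therefore gives

$$
I(M;Y^n)\le J_2+L-K_1. \tag{8}
$$

For the broadcast cut, $\prod_i\pi(z_i|s_i)$ is a pmf of $z^n$, so $I(M;Z^n)\le J_1+L_1$. Telescoping the differences $I(M;Z^{i-1},Y_i^n)-I(M;Z^i,Y_{i+1}^n)$ gives

$$
\begin{aligned}
I(M;Y^n)-I(M;Z^n)&=\sum_i\big[I(M;Y_i|T_i)-I(M;Z_i|T_i)\big]\\
&=\Lambda+\sum_i\big[I(M;Y_i|X_i,T_i)-I(M;Z_i|X_i,T_i)\big]\\
&\le\Lambda+\sum_iI(M;Y_i|X_i,Z_i,T_i).
\end{aligned} \tag{9}
$$

Since $H(Y_i|M,Z_i,T_i)\ge H(Y_i|M,Z^n,Y_{i+1}^n)$, we also have

$$
K_2+\sum_iI(M;Y_i|X_i,Z_i,T_i)=-\sum_i\big[H(Y_i|M,Z_i,T_i)+\mathbb E\log V(Y_i|X_i,S_i,Z_i)\big]\le L_2. \tag{10}
$$

It follows that

$$
I(M;Y^n)\le J_1+L+\Lambda,\qquad 0\le K_2\le L. \tag{11}
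$$

Weighting (11) by $1-\theta$ and (8) by $\theta$, we obtain

$$
I(M;Y^n)\le(1-\theta)J_1+\theta J_2+L+\big[(1-\theta)\Lambda-\theta K_1\big]. \tag{12}
$$

Now take $V=W$ and let $Q$ be the true law induced by the code. Then $L=0$, so $K_2=0$. Every $q_i$ at a listening time is therefore admissible in (4), and the bracket in (12) is nonpositive for $\theta\ge\theta^*$.

Let $p$ be the time average of the pmfs of $(X_i,S_i)$, and let $\pi$ be the output pmfs induced by $p$. Then $J_1=nI_1$ and $J_2=nI_2$, so $I(M;Y^n)\le ng(\theta)$. Fano's inequality gives

$$
C\le\min_{\theta^*\le\theta\le1}g(\theta). \tag{13}
$$

## 4 Achievability

The rate (2) is achievable without any degradedness assumption, as noted in [3]. It is an instance of the partial decode-forward bound ([1]; [15, Thm. 16.3]), which states that for every relay channel and every $p(u,x,s)$,

$$
C\ge\min\{I(U;Y_1|S)+I(X;Y|S,U),\ I(X,S;Y)\}. \tag{14}
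$$

Choose $U=X$ when the relay listens and $U$ constant when it transmits. The two terms become $I_1$ and $I_2$. Together with (3) and (13), this proves the following result.

**Theorem 1.** *Every discrete memoryless half-duplex relay channel satisfies*

$$
R_{\rm DF}\le C\le\min_{\theta^*\le\theta\le1}g(\theta).
$$

*In particular, $C=R_{\rm DF}$ whenever $g$ attains its minimum over $[0,1]$ at some $\theta\ge\theta^*$.*

The theorem of [3] is the case $\theta^*=0$.

Theorem 1 does not require the cut-set bound to be tight. Suppose that $C_t<R_{\rm DF}<\max_pI_2$, and that $I(X;Y|Y_1)>0$ in the BC component for every input that is not a point mass. A maximizer in (2) has $I_1>C_t$, so it uses the BC mode with such an input. Hence $I(X;Y,Z|S)>R_{\rm DF}$. Mixing in a small amount of a maximizer of $I_2$ makes both cut-set terms exceed $R_{\rm DF}$.

## 5 Non-degraded Channels

Call the BC component *strictly more capable* if there is a $\sigma>0$ such that

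$$
I(X;Z)-I(X;Y)\ge\sigma\big(1-\max_xr(x)\big)\quad\text{for every input pmf } r. \tag{15}
$$

This condition depends only on the two marginal channels.

It holds if the rows $W_x=p_l(y_1|x)$ are pairwise distinct and $p_l(y|x)$ is obtained from them through a positive degrading channel. Such a degrading channel is a mixture that gives some weight $\kappa>0$ to a constant channel. By convexity and data processing, $I(X;Y)\le(1-\kappa)I(X;Z)$. Pinsker's inequality gives $I(X;Z)\ge\frac18\sum_{x,x'}r(x)r(x')\|W_x-W_{x'}\|_1^2$. Since $\sum_{x\ne x'}r(x)r(x')\ge1-\max_xr(x)$, (15) follows.

### 5.1 Stability of the index

Let $p_l$ be positive and strictly more capable. We prove two facts. First, $\theta^*<1$. Second, for every $\theta_1\in(\theta^*,1)$ there are a finite $\gamma\ge0$ and a neighborhood $\mathcal N$ of $p_l$ such that

$$
(1-\theta)\Delta(q)\le\theta D_1(q\|V)+\gamma D_2(q\|V)\quad\text{for all } q,\ V\in\mathcal N,\ \theta\in[\theta_1,1]. \tag{16}
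$$

Suppose that one of these fails. Then there are $V_j\to p_l$, pmfs $q_j$ and numbers $\mu_j\to\mu$ with

$$
\Delta(q_j)>\mu_jD_1(q_j\|V_j)+jD_2(q_j\|V_j). \tag{17}
$$

If the first fact fails, we can take $V_j=p_l$, $D_2=0$ and $\mu=\infty$. If the second fails, we can take $\mu_j=\mu=\theta_1/(1-\theta_1)$, which exceeds $\mu^*=\theta^*/(1-\theta^*)$.

Write $q_j=r_j(x)u_j(y,z|x)$, and pass to a subsequence with $r_j\to r$ and $u_j\to u$. Let $u_x$ and $P_x$ denote the rows of $u$ and $p_l$. The quantities $D_1$ and $D_2$ are input averages of the row divergences

$$
d_1(v\|v')=D(v\|v')-D(v_Y\|v'_Y),\qquad d_2(v\|v')=D(v\|v')-D(v_Z\|v'_Z).
$$

These are nonnegative, and jointly continuous for positive $v'$. If both vanish, then $v/v'$ is a function of $y$ alone and also of $z$ alone, so $v=v'$. We distinguish two cases.

1. Suppose $r$ is not a point mass. Put $\epsilon_j=1$, $\omega=r$ and $F(u)=\Delta(r\times u)$. Then $\Delta(q_j)/\epsilon_j\to F(u)$.

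2. Suppose $r$ is the point mass at $x_0$. Then $\Delta(q_j)\to0$, so (17) forces $u_{x_0}=P_{x_0}$. Put $\epsilon_j=1-r_j(x_0)$, which is positive because $\Delta(q_j)>0$. Along a subsequence, $r_j(x)/\epsilon_j\to\omega(x)$ for $x\ne x_0$. Set $\omega(x_0)=0$. In the identity
$$
I_q(X;Y)=\sum_xq(x)D(q_{Y|x}\|q_{Y|x_0})-D(q_Y\|q_{Y|x_0}),
$$
the last term is $O(\epsilon_j^2)$ for $q=q_j$, because the row at $x_0$ has a positive limit. The same holds for $Z$. Hence $\Delta(q_j)/\epsilon_j$ converges to
$$
F(u)=\sum_x\omega(x)\big[D(u_{Y|x}\|P_{Y|x_0})-D(u_{Z|x}\|P_{Z|x_0})\big].
$$
The same identity shows that $\Delta(r^\epsilon\times u)/\epsilon\to F(u)$ as $\epsilon\to0$, where $r^\epsilon=(1-\epsilon)r+\epsilon\omega$.

Let $\bar d=\sum_x\omega(x)d_1(u_x\|P_x)$. Divide (17) by $\epsilon_j$ and pass to the limit, discarding the nonnegative terms at $x_0$ in the second case. We find that $F(u)\ge0$ and that $d_2(u_x\|P_x)=0$ wherever $\omega(x)>0$.

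If $\mu=\infty$, the limit also gives $\bar d=0$. If $\mu<\infty$, it gives $F(u)\ge\mu\bar d$. On the other hand, (4) applied to $r\times u$ in the first case, or to $r^\epsilon\times u$ in the second, gives $F(u)\le\mu^*\bar d$. So again $\bar d=0$.

Thus $u_x=P_x$ wherever $\omega(x)>0$. Applying (15) to $r$ or to $r^\epsilon$ now gives $F(u)<0$. This contradiction proves both facts.

### 5.2 Consequences for the capacity

For a positive, strictly more capable BC component, define

$$
R^*=\max_r\,\{(1-\theta^*)I(X;Y_1)+\theta^*I(X;Y)\}.
$$

By (15) and $\theta^*<1$, we have $R^*>C_d$. A maximizing $r$ is not a point mass, so it has $I(X;Y_1)>I(X;Y)$. Letting the relay always listen shows that $g(\theta)>R^*$ for $\theta<\theta^*$. Hence Theorem 1 applies whenever $R_{\rm DF}\le R^*$.

Next suppose that every minimizer of $g$ exceeds $\theta^*$. Choose $\theta_1>\theta^*$ below all the minimizers. The strict inequality $\min_{[0,\theta_1]}g>\min_{[0,1]}g$ persists under small changes of $p_l$ and $p_t$. By (16), the index of the changed BC component is at most $\theta_1$. Hence Theorem 1 applies throughout a neighborhood of the channel.

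Finally, let $p_l$ be positive and physically degraded, with distinct rows $W_x$.

- If $C_t<C_l$, then $I_1\ge C_l$ forces $p(l)=1$, and then $I_2\le(1-\kappa)C_l$. Thus $R_{\rm DF}<C_l=g(0)$, and every minimizer of $g$ exceeds $\theta^*=0$.
- If $C_t>C_l$, then $\max_rI(X;Y,Y_1)<C_t$ for all nearby channels. Their cut-set bound is then at most $C_t\le R_{\rm DF}$.

We have proved the following.

**Theorem 2.** *Let the BC component be positive.*

*(i) If it is strictly more capable, then $R^*>C_d$, and $C=R_{\rm DF}$ for every MA component with $R_{\rm DF}\le R^*$.*

*(ii) If it is strictly more capable and every minimizer of $g$ exceeds $\theta^*$, then $C=R_{\rm DF}$ for all sufficiently close half-duplex channels on the same alphabets.*

*(iii) The conclusion of (ii) also holds if it is physically degraded, the rows $p_l(y_1|x)$ are pairwise distinct, and $C_t\ne C_l$.*

An ordering assumption is needed in general. Suppose that some input $r$ has $I(X;Y)>I(X;Y_1)$, that $R_{\rm DF}<\max_pI_2$, and that a maximizer $p$ in (2) has $p(x,l)>0$ for all $x$. In (14), let $U$ take a new value on an event of small probability on which the relay listens and $X\sim r$. For all input pmfs near $p$, this raises the first term above $I_1$ by a fixed amount. Moving $p$ slightly toward a maximizer of $I_2$ then gives $C>R_{\rm DF}$.

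## 6 Rates Above Capacity

Call the channel *regular* if $p_l$ and $p_t$ are positive, $p_l$ is strictly more capable, $R_{\rm DF}>0$, and every minimizer of $g$ exceeds $\theta^*$. A regular channel has $C=R_{\rm DF}$. By Section 5, a physically degraded channel is regular if both components are positive, the rows $W_x$ are distinct, $C_t<C_l$ and $C>0$.

Fix a regular channel. Let $P_c(n,R)$ be the largest probability of correct decoding among codes of length $n$ and rate $R$. Define

$$
E(R)=\min_{p,V}\Big\{D(V\|W|p)+\big[R-\min\{I_1(p,V),I_2(p,V)\}\big]^+\Big\}, \tag{18}
$$

where $V$ ranges over all channels of the form (1) on the same alphabets, degraded or not. For $R>C$ we have $E(R)>0$, since a zero minimum would require $V=W$ on the support of $p$ and $R\le R_{\rm DF}$.

### 6.1 Code construction

Fix $p$ and $V$, and let $0<R'<\min\{R,I_1(p,V),I_2(p,V)\}$. If no such $R'$ exists, guessing the message already attains the required exponent.

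Use the random block Markov code that proves (14) for the channel $V$, at rate $R'$ and with $U$ as in Section 4. Over $V$, the ensemble probability that the relay or destination ever decodes wrongly tends to zero. When the relay makes no error, the inputs agree with codebook symbols that have pmf $p$.

The divergence between the laws of the codebook, message and outputs under $V$ and under $W$ is therefore $nD(V\|W|p)+o(n)$. By data processing, the ensemble success probabilities satisfy

$$
P_c^V\log(1/P_c^W)\le nD(V\|W|p)+o(n)+\log2,\qquad P_c^V\to1.
$$

So some code succeeds over $W$ with probability at least $e^{-nD(V\|W|p)-o(n)}$. Raise its rate to $R$ by adding messages that the decoder never outputs. This costs a factor $e^{-n(R-R')-o(n)}$. Optimizing over $R'$, $p$ and $V$ gives

$$
P_c(n,R)\ge e^{-nE(R)-o(n)}. \tag{19}
$$

### 6.2 Choice of multipliers

For $\rho,\theta\in[0,1]$, let $\Phi(p,V)=D(V\|W|p)-\rho(1-\theta)I_1-\rho\theta I_2$. In terms of the joint pmf $p\times V$,

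$$
\begin{aligned}
\Phi={}&-\mathbb E\log W(Y,Z|X,S)-(1-\rho)H(Y,Z|X,S)\\
&-\rho(1-\theta)\big[H(Y|X,S,Z)+H(Z|S)\big]-\rho\theta\big[H(Z|X,S,Y)+H(Y)\big].
\end{aligned} \tag{20}
$$

This is convex in the joint pmf and affine in the pair $(\rho(1-\theta),\rho\theta)$. The minimax theorem gives

$$
E(R)=\max_{\rho,\theta}\,\{\rho R+\min\Phi\}. \tag{21}
$$

Let $(\rho,\theta)$ attain this maximum for some $R>C$. Then $\rho>0$, since $E(R)>0$. Fix $\theta_1>\theta^*$ below all minimizers of $g$, and take $\gamma$ and $\mathcal N$ from (16). We show that $\theta>\theta_1$ and that $\rho$ is small when $R$ is close to $C$.

Taking $V=W$ in (21) gives $0<E(R)\le\rho(R-g(\theta))$, so $g(\theta)<R$. Since $\min_{[0,\theta_1]}g>C$, this forces $\theta>\theta_1$ for $R$ close to $C$.

Let $W_0$ be the channel of the form (1) whose two components have uniform outputs. By positivity, $V=(1+\epsilon)W-\epsilon W_0$ is a channel for small $\epsilon>0$, and $D(V\|W|p)=O(\epsilon^2)$. Both $I_1$ and $I_2$ are convex in the channel and vanish at $W_0$. Hence $I_j(p,V)\ge(1+\epsilon)I_j(p,W)$ for $j=1,2$. Taking $p$ optimal in (2) gives $E((1+\epsilon)C)=O(\epsilon^2)$. Since (21) implies $E(2R-C)\ge\rho(R-C)$, we conclude that $\rho=O(R-C)$.

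### 6.3 Converse

Fix a code with success probability $P_c>0$, and let $P$ be the law of $(M,Y^n,Z^n)$ that it induces. Let $Q$ be $P$ conditioned on correct decoding. Then $D(Q\|P)=-\log P_c$, and $H(M)=I(M;Y^n)$ under $Q$.

Let $p$ be the time average of the pmfs of $(X_i,S_i)$ under $Q$. Let $V$ minimize $\Phi(p,\cdot)$, with $V=W$ at inputs where $p(x,s)=0$.

For $\rho<1$, this $V$ has the same support as $W$. Otherwise, moving $V$ toward $W$ would give the term $-(1-\rho)H(Y,Z|X,S)$ in (20) slope $-\infty$. The remaining terms are convex and finite, so their slope is bounded above, and $V$ would not be a minimizer.

The Lagrange conditions therefore hold. For $p(x,s)>0$, on the support of $W$,

$$
\log\frac{V(y,z|x,s)}{W(y,z|x,s)}=\rho(1-\theta)\log\frac{V(z|x,s)}{\pi(z|s)}+\rho\theta\log\frac{V(y|x,s)}{\pi(y)}+\lambda(x,s), \tag{22}
$$

where $\pi$ denotes the output pmfs of $p\times V$. Averaging (22) under $p\times V$ gives

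$$
\sum_{x,s}p(x,s)\lambda(x,s)=\Phi(p,V)\ge\min\Phi. \tag{23}
$$

Next we show that $V$ is close to $W$, uniformly in the code. Let $w$ be the smallest positive entry of $W$, and let $\xi$ be the maximum of $|\log(V/W)|$ on the support. Every probability on the right of (22) lies in $[we^{-\xi},1]$. For fixed $(x,s)$, the left side therefore varies by at most $2\rho(\xi+\log(1/w))$. It takes both a nonnegative and a nonpositive value, because $V$ and $W$ are pmfs. Hence $\xi\le2\rho(\xi+\log(1/w))$, and $\xi\le4\rho\log(1/w)$ for $\rho\le1/4$.

By Section 6.2, there is thus an $R_0>C$, depending only on the channel, such that for $C<R<R_0$ we have $\theta>\theta_1$ and $\rho(1+\gamma)\le1$, and the BC component of $V$ lies in $\mathcal N$.

Apply Section 3 with these $Q$, $V$ and $\pi$. By (16) and (11), the bracket in (12) is at most $\gamma K_2\le\gamma L$. Therefore

$$
H(M)\le(1-\theta)J_1+\theta J_2+(1+\gamma)L. \tag{24}
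$$

Using (22), (23) and (24) in turn,

$$
\begin{aligned}
-\log P_c&=\log|\mathcal M|-H(M)+L+\sum_i\mathbb E_Q\log\frac{V(Y_i,Z_i|X_i,S_i)}{W(Y_i,Z_i|X_i,S_i)}\\
&\ge\rho\big[\log|\mathcal M|-H(M)\big]+L+\rho\big[(1-\theta)J_1+\theta J_2\big]+n\min\Phi\\
&\ge\rho\log|\mathcal M|+\big[1-\rho(1+\gamma)\big]L+n\min\Phi\\
&\ge nE(R).
\end{aligned}
$$

This matches (19).

**Theorem 3.** *For every regular half-duplex relay channel there is an $R_0>C$ such that, for $C<R<R_0$,*

$$
P_c(n,R)\le e^{-nE(R)}\ \text{ for all } n,\qquad \lim_{n\to\infty}-\frac1n\log P_c(n,R)=E(R).
$$

Since $P_c(n,R)$ is nonincreasing in $R$, a regular channel has an exponential strong converse at every rate above capacity. We do not determine the exact exponent beyond $R_0$.

Equation (22) shows why non-degraded channels matter even within the class of [3]. If $W$ is degraded, then in the BC mode $V(y|x,z)$ is proportional to $p_l(y|z)\,[V(y|x,l)/\pi(y)]^{\rho\theta}$. This depends on $x$ as soon as $V(y|x,l)$ does, and then $V$ is not degraded.

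## 7 The Binary Case and Sharpness of the Condition

### 7.1 Three binary symmetric links

Let the BC component consist of independent binary symmetric channels, with crossover probability $a$ to the relay and $b$ to the destination, where $0<a<b<1/2$. Put $d_b=(1-2b)\log\frac{1-b}{b}$.

Pinsker's inequality in (6) gives $\mathsf D_\theta(W_x\|\pi)\ge2\theta(W_x(1)-\pi(1))^2$. The right side of (7) is therefore at least $2\theta\,r(0)r(1)(1-2a)^2$. With $m=r(0)-r(1)$, the power series of $h$ and the inequality $1-m^{2j}\le j(1-m^2)$ give

$$
I(X;Y)=\sum_{j\ge1}\frac{(1-2b)^{2j}(1-m^{2j})}{2j(2j-1)}\le r(0)r(1)\,d_b.
$$

Hence $\theta^*\le d_b/\big(2(1-2a)^2\big)$.

In the MA mode, let the destination hear only the relay, through a binary symmetric channel with crossover probability $c\in(0,b)$ and capacity $C_r$. With $\alpha=p(l)$, uniform inputs maximize both terms, giving $I_1=\alpha C_l$ and $I_2=\alpha C_d+(1-\alpha)C_r$. Thus

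$$
g(\theta)=\max\{(1-\theta)C_l+\theta C_d,\ \theta C_r\},
$$

whose unique minimizer is $C_l/(C_l+C_r-C_d)$. Theorem 1 gives

$$
C=\frac{C_lC_r}{C_l+C_r-C_d}\qquad\text{whenever}\qquad\frac{C_l}{C_l+C_r-C_d}\ge\frac{d_b}{2(1-2a)^2}. \tag{25}
$$

The cut-set bound replaces $C_l$ by $C_l+h(a+b-2ab)-h(b)$, and is strictly larger.

For $a=c=0.1$ and $b=0.25$, the two sides of the condition are about $0.608$ and $0.429$. The capacity is about $0.2238$ nats, while the cut-set bound is about $0.2345$ nats. This channel is regular. By Theorem 2(ii) and continuity, it has an open neighborhood on which the capacity equals $R_{\rm DF}$ and lies strictly below the cut-set bound.

### 7.2 Sharpness

Let the MA component be a noiseless link $Y=X_2$ with $k\ge2$ letters, none of which occurs as a BC output. Suppose that the uniform input achieves both $C_l$ and $C_d$, and that $C_d<C_l\le\log2$. Uniform inputs then maximize both terms, giving

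$$
I_1=\alpha C_l,\qquad I_2=\phi(\alpha)=h(\alpha)+\alpha C_d+(1-\alpha)\log k.
$$

The concave function $\phi$ has maximum $\log(k+e^{C_d})>C_l$, and $\phi(1)<C_l$. The two curves therefore cross at a unique $\alpha_0\in(0,1)$, where $\phi'(\alpha_0)<0$. It follows that $R_{\rm DF}=\alpha_0C_l$ and that $g$ is minimized at

$$
\theta_0=\frac{C_l}{C_l+|\phi'(\alpha_0)|}.
$$

To beat $R_{\rm DF}$ we use [1, Thm. 7]. For a pmf of the form $p(u_0)p(u|u_0)p(x|u)p(s|u_0)p(y,y_1|x,s)p(\hat y_1|s,y_1,u)$ with $I(\hat Y_1;Y_1|Y,S,U)\le I(S;Y|U_0)$, it states that

$$
C\ge\min\big\{I(X;Y,\hat Y_1|S,U)+I(U;Y_1|S,U_0),\ I(X,S;Y)-I(\hat Y_1;Y_1|S,X,U,Y)\big\}.
$$

Take $r$, $\hat Z$, $A$ and $B$ as in (5), and let $U_0=X_3$. In the MA mode, let $U$ and $X$ be constant and $X_2$ uniform. In the BC mode, with probability $\epsilon$ let $U$ take a new value, with $X\sim r$ and $\hat Y_1=\hat Z$. Otherwise let $U=X$, distributed so that $X$ is uniform overall in this mode. Outside the event just described, $\hat Y_1$ is constant.

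For $\alpha$ near $\alpha_0$ and small $\epsilon$, the constraint holds and

$$
C\ge\min\{\alpha(C_l+\epsilon A),\ \phi(\alpha)-\alpha\epsilon B\}.
$$

Put $\alpha=\alpha_0(1-\epsilon\zeta)$. Both terms exceed $R_{\rm DF}$ to first order in $\epsilon$ if $B/|\phi'(\alpha_0)|<\zeta<A/C_l$. Consequently,

$$
(1-\theta_0)A>\theta_0B\quad\text{implies}\quad C>R_{\rm DF}. \tag{26}
$$

We apply this to three BC components.

1. *The condition of Theorem 1 can be exact.* Let $X=(X',X'')$ be two bits, let $N$ be a fair noise bit, and let $Y_1=(X',N)$. The destination receives $X''\oplus N$ with probability $\eta\in(0,1)$ and an erasure otherwise. Every $q$ in (4) satisfies
$$
\Delta(q)\le I_q(X;Y)\le\eta\,[\log2-H_q(N|X)],\qquad D_1=(1-\eta)[\log2-H_q(N|X)].
$$
So $\theta^*\le\eta$. Uniform $r$ with $\hat Z=Z$ gives $A=\eta\log2$ and $B=(1-\eta)\log2$, so $\theta^*=\eta$ by (5). By Theorem 1 and (26), $C=R_{\rm DF}$ if and only if $\theta_0\ge\theta^*$.

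2. *It is asymptotically exact for binary symmetric links.* Take the BC component of Section 7.1, with $b$ fixed and $a\to0$. We first show that, for $0<\theta<1$,
$$
2^\theta(1+a^\theta)\le1+e^{-d_b}\quad\text{implies}\quad\theta^*\le\theta. \tag{27}
$$
Fix $\pi$ and put $v_x=\exp(-\mathsf D_\theta(W_x\|\pi))\le1$. Then
$$
v_0+v_1\le v_0^{1-\theta}+v_1^{1-\theta}\le2^\theta(1+a^\theta)\le1+e^{-d_b}.
$$
Hence some pmf $(\omega_0,\omega_1)$ satisfies $v_x\le\omega_x+e^{-d_b}\omega_{1-x}$ for both $x$. Let $\pi'(y)=\sum_x\omega_xp_l(y|x)$. Jensen's inequality for the convex function $s\mapsto\log(\omega_x+\omega_{1-x}e^s)$ gives
$$
D\big(p_l(y|x)\,\|\,\pi'\big)\le-\log(\omega_x+e^{-d_b}\omega_{1-x})\le\mathsf D_\theta(W_x\|\pi).
$$
Averaging over $x$ proves (7), and hence (27). Thus $\limsup_{a\to0}\theta^*\log(1/a)\le d_b$.

   Uniform $r$ with $\hat Z=Z$ gives $A=h(a+b-2ab)-h(b)\sim ad_b$ and $B=h(a)\sim a\log(1/a)$. Now let $k=\lceil a^{-\nu}\rceil$ with $\nu>0$ fixed. The crossing equation gives $(1-\alpha_0)\log k\to h(b)$. So $|\phi'(\alpha_0)|\sim\log k$ and $\theta_0\log(1/a)\to(\log2)/\nu$. For all sufficiently small $a$, therefore, $C=R_{\rm DF}$ if $\nu<(\log2)/d_b$, and $C>R_{\rm DF}$ if $\nu>(\log2)/d_b$.

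3. *Stochastic degradedness alone is not enough.* Let the two links be independent binary erasure channels, with erasure probabilities $0<a<b<1$. Take $r(1)=\beta$ and $\hat Z=\mathbf 1\{Z=1\}$. Then $B=\beta h(a)$. Since $h((1-a)\beta)\ge(1-a)h(\beta)$,
$$
A\ge a(1-b)h(\beta)-b\beta h(a).
$$
Hence $A/B\to\infty$ as $\beta\to0$. Thus $\theta^*=1$, and $C>R_{\rm DF}$ for every $k\ge2$. This component satisfies (15), so positivity cannot be dropped from Section 5.1.

## 8 Deterministic Schedules and Full-duplex Relays

Suppose the listen-transmit schedule is fixed in advance. The reference pmf $\pi(y)$ in Section 3 may then depend on the mode at time $i$. This proves (13) with $I_2$ replaced by $I(X,S;Y|X_3)$, which is also concave in $p$. The corresponding version of (2) is achieved by applying (14) to blocks of channel uses with a fixed pattern of modes. Theorem 1 therefore holds for deterministic schedules, with the same index and with the term $I(X_3;Y)$ removed from $I_2$.

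Inequality (12) uses only that the channel is memoryless and that $S_i$ is a function of $Z^{i-1}$. It therefore holds for a full-duplex relay channel $p(y,y_1|x,x_2)$, with $S=X_2$ and $Z=Y_1$. Let $\theta^*$ be the largest index of the BC channels $p(y,y_1|x,x_2)$ over $x_2$. Then (13) follows as before, and (14) with $U=X$ achieves (2). Theorem 1 thus holds for full-duplex channels as well, and its case $\theta^*=0$ is the capacity theorem of [1] for the degraded relay channel.
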